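# Agnostically Learning DNF Formulae with Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding [ISAAC 2017] showed that $s$-term DNF formulae on $n$ variables can be agnostically learned under arbitrary distributions in time $\mathrm{poly}(n^d,1/\epsilon,\log(1/\delta))$, where $d=O(\sqrt n\cdot s\log s\log^2(1/\epsilon))$. The proof rests on polynomial approximation and $l_1$-regression. We give a short proof that uses neither and obtains $d=O(\sqrt{ns}\log(1/\epsilon))$ for $\epsilon\le 1/2$. The learner is a deterministic recursion which outputs a decision tree. Its analysis needs one counting bound, one averaging argument, and the inequalities of Markov and Hoeffding.

**Keywords and phrases** Agnostic Learning, DNF Formulae, Decision Trees

## 1 Introduction

In the PAC model [16], a learner sees random examples labelled by an unknown member of a concept class and must predict the labels of new examples. Conjunctions are learnable in polynomial time in this model [16], and DNF formulae of polynomial size in subexponential time [2, 12].

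The agnostic model [8, 11] allows arbitrary labels and asks for error at most $\mathrm{opt}+\epsilon$, where opt is the least error in the class. The standard tool here is the $l_1$-polynomial regression of [10], which applies to classes approximated by low-degree polynomials. Ding [6] composes the approximations of AND and OR from [15] and applies [10] to learn $s$-term DNF formulae. The composition can be shortened by substituting an approximation of each term $T_i$ into $1-\prod_i(1-T_i)$. Even then, a complete proof needs Chebyshev polynomials, linear programming, the rounding of a real polynomial to a classifier, and a generalization bound for polynomial thresholds.

Faster algorithms are also known. For constant $\epsilon$, the composition theorem of [3] gives $d=\tilde O(\sqrt n\,s^{1/4})$, and [4, 5] learn a single conjunction in time $2^{\tilde O(n^{1/3})}$. All of these use polynomial regression. Chen, Patel and Servedio [4, Remark 9] point out, without details, that for a single conjunction time $2^{\tilde O(\sqrt n)}$ is possible without regression. Their method guesses some examples and searches by brute force over a Hamming ball determined by them. A guess is only guaranteed to succeed with exponentially small probability, so the method is repeated and its outputs are tested.

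### 1.1 Our Results

We prove the main theorem of [6] by an elementary argument, in the following stronger form.

▶ **Theorem 1.** *There is a deterministic algorithm with the following property. Let $n\ge2$, $s\ge1$, $0<\epsilon\le 1/2$ and $0<\delta<1$, and let $D$ be any distribution over $\{-1,1\}^n\times\{-1,1\}$. Given $n,s,\epsilon,\delta$ and independent examples from $D$, the algorithm outputs a decision tree $h$ such that $\mathrm{er}_D(h)\le\mathrm{opt}+\epsilon$ with probability at least $1-\delta$, where* opt *is the least error of an $s$-term DNF formula. It runs in time $\mathrm{poly}(n^d,1/\epsilon,\log(1/\delta))$ with*
$$d=O(\sqrt{ns}\,\log(1/\epsilon)).$$

This contains [6, Theorem 1], whose factors $\log s$ and $\log(1/\epsilon)$ are read, as usual, as being at least 1. (For $\epsilon>1/2$, run the algorithm with $\epsilon=1/2$.) Our contribution is the simplicity of the proof, and we do not improve on the running times of [3, 4, 5]. The proof uses no polynomials, linear programs, VC-dimension, boosting or random guessing, and it treats all $s$ terms at once.

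**Our Techniques.** We put prices on the edges of decision trees. At each node, the literal falsified by the fewest examples is free, and every other literal has price 1. Only $n^{O(K)}$ paths cost at most $K$, so exhaustive recursion finds the best tree made of such paths.

It remains to see that a DNF formula has a tree in which most examples pay little. Fix a threshold $p$. If the free literal is falsified by at most a $p$ fraction of the examples, we query its variable. This costs at most $p$ on average and uses up one of the $n$ variables. Otherwise every literal is falsified that often, and we query a variable of a surviving term. This costs at most 1 and eliminates one of the $s$ terms with probability at least $p$. The average total payment is therefore at most $pn+s/p$, which is $2\sqrt{ns}$ for $p=\sqrt{s/n}$.

Several ingredients have precedents. The recursion is in the style of [7, 14], and the generalization step is Occam's razor [1]. Splitting on frequently occurring literals goes back at least to [2]. The closest relative of our two cases is the statistical query learner for disjunctions in [5], which guesses whether a frequently set coordinate is relevant and applies regression otherwise. Charging a decision tree only for departures from a predicted answer appears in quantum query complexity [13]. The idea that polynomials can be avoided for $s=1$ is due to [4]. We use no result of these papers.

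### 1.2 Organization

Section 2 fixes the notation. Section 3 defines cheap decision trees and shows how to learn with them. Section 4 approximates DNF formulae by cheap trees and proves Theorem 1.

## 2 Preliminaries

### 2.1 Basic Notions

A *literal* is a condition $x_i=a$ with $a\in\{-1,1\}$. A *term* is a conjunction of literals, and an *$s$-term DNF formula* is a disjunction of at most $s$ terms.

A *path* $\rho$ is a possibly empty sequence of literals on distinct variables. A point *follows* $\rho$ if it satisfies all these literals. A literal is *available* at $\rho$ if its variable does not occur in $\rho$.

In a *decision tree*, each internal node queries a variable not queried above it, and its two outgoing edges carry the two literals on that variable. Leaves are labelled by $\pm1$. We identify each node with the path leading to it from the root.

### 2.2 Agnostic Learning

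Let $\mathrm{er}_D(h)=\Pr_{(x,b)\leftarrow D}[h(x)\ne b]$. A *sample* $Z$ is a list of $m$ examples $(x,b)$, always counted with multiplicity. We write $\widehat{\mathrm{er}}_Z(h)$ for the fraction of them with $h(x)\neq b$, and $Z_\rho$ for the list of those whose point $x$ follows $\rho$.

Apart from Markov's inequality, we need only the following bound.

▶ **Theorem 2** (Hoeffding [9]). *Fix $h:\{-1,1\}^n\to\{-1,1\}$ and $\gamma>0$. If $Z$ consists of $m$ independent examples from $D$, then $\Pr[\,|\mathrm{er}_D(h)-\widehat{\mathrm{er}}_Z(h)|>\gamma\,]\le 2e^{-2\gamma^2m}$.*

## 3 On Learning with Cheap Trees

Section 3.1 defines cheap trees, Section 3.2 finds the best one on a sample, and Section 3.3 bounds its error under $D$.

### 3.1 Goal and Notations

Fix a sample $Z$ and an integer $K\ge1$. Our goal is to minimize $\widehat{\mathrm{er}}_Z$ over the following trees.

▶ **Definition 3.** Let $\rho$ be a path of length less than $n$. The *default literal* at $\rho$ is the available literal falsified by the fewest examples of $Z_\rho$, with ties broken by a fixed order. Extending $\rho$ by its default literal has *price* 0, and extending it by any other available literal has price 1. The *cost* of a path is the sum of the prices of its steps. A decision tree is *$K$-cheap* if all its nodes have cost at most $K$.

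▶ **Claim 4.** *At most $N=(n+1)(2n^2+1)^K$ paths have cost at most $K$.*

**Proof.** Record the length of the path, and record the position and the literal of each step of price 1. Pad this list with blanks to $K$ entries. There are $n+1$ possible lengths and $2n^2+1$ possibilities for each entry. All other steps are default literals, so the record determines the path from left to right. ◀

### 3.2 Finding the Best Cheap Tree

---

**Algorithm 1:** The cheap-tree finder.

**Input:** a sample $Z$ and an integer $K\geq 1$.

**Output:** the tree $\mathsf{Best}(\text{empty path})$, where $\mathsf{Best}(\rho)$ is computed as follows.

1. Take as a candidate the single leaf carrying a majority label of $Z_\rho$ (label 1 in a tie).
2. If $\rho$ has cost less than $K$, add a candidate for each variable $x_i$ not in $\rho$. This candidate queries $x_i$ and has subtrees $\mathsf{Best}(\rho,\,x_i=1)$ and $\mathsf{Best}(\rho,\,x_i=-1)$.
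3. Return the first candidate that misclassifies the fewest examples of $Z_\rho$.

**End Algorithm**

---

▶ **Proposition 5.** *Algorithm 1 outputs a $K$-cheap tree of least empirical error, in time $\mathrm{poly}(N,m)$.*

**Proof.** Every query has an outgoing edge of price 1, and no price exceeds 1. Hence a $K$-cheap tree may make a query at $\rho$ exactly when $\rho$ has cost less than $K$. The two subtrees of a query can be chosen independently, and their numbers of mistakes add. By induction on the number of variables not in $\rho$, the tree $\mathsf{Best}(\rho)$ is thus an optimal admissible subtree at $\rho$.

Different calls have different paths, all of cost at most $K$. By Claim 4 there are at most $N$ calls, and each takes time $\mathrm{poly}(N,m)$ apart from its recursive calls. ◀

### 3.3 The Learning Result

▶ **Proposition 6.** *Fix $f:\{-1,1\}^n\to\{-1,1\}$, and let $Z$ consist of*
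$$m=\left\lceil \frac{5}{\epsilon^2}\left(N\ln(n+4)+\ln\frac2\delta\right)\right\rceil$$
*independent examples from $D$. With probability at least $1-\delta$ the following holds. If some $K$-cheap tree $g$ differs from $f$ on at most $\epsilon m/3$ examples of $Z$, then the output $h$ of Algorithm 1 satisfies $\mathrm{er}_D(h)\le\mathrm{er}_D(f)+\epsilon$.*

**Proof.** Let $\mathcal H$ consist of $f$ and all decision trees with at most $N$ nodes. This class does not depend on $Z$, and by Claim 4 it contains every $K$-cheap tree. Listing the node labels in preorder and padding with blanks encodes each tree by $N$ symbols from an alphabet of size $n+3$. So $|\mathcal H|\le(n+4)^N$.

By Theorem 2 and a union bound, except with probability $2(n+4)^Ne^{-2\epsilon^2m/9}\le\delta$, the true and empirical errors of every member of $\mathcal H$ differ by at most $\epsilon/3$. In that case Proposition 5 gives
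$$\mathrm{er}_D(h)\le\widehat{\mathrm{er}}_Z(h)+\frac\epsilon3\le\widehat{\mathrm{er}}_Z(g)+\frac\epsilon3\le\widehat{\mathrm{er}}_Z(f)+\frac{2\epsilon}3\le\mathrm{er}_D(f)+\epsilon.$$
◀

## 4 Learning DNF Formulae

We now show that the tree $g$ of Proposition 6 exists when $f$ is a DNF formula. In this section $Z$ is an arbitrary sample of size $m$. As an example travels down a tree, it *pays* the price of each edge it crosses.

▶ **Proposition 7.** *Every $s$-term DNF formula $f$ is computed by a decision tree $\tau$ such that, for each node $\rho$, the examples of $Z_\rho$ pay at most $2\sqrt{ns}\,|Z_\rho|$ in total below $\rho$.*

**Proof.** Let $p=\sqrt{s/n}$. Call a term of $f$ *alive* at $\rho$ if none of its literals is contradicted by a literal of $\rho$. Define
$$\Phi(\rho)=p\cdot\#\{\text{variables not in }\rho\}+\frac1p\cdot\#\{\text{terms alive at }\rho\}.$$
Neither count increases along an edge, and $0\le\Phi\le pn+s/p=2\sqrt{ns}$.

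We grow $\tau$ from the root. If $f$ is constant on the points following $\rho$, make $\rho$ a leaf labelled by that constant. Otherwise some alive term contains an available literal $\ell$, since if none did, every term would be constant on those points. There are two cases.

1. *The default literal is falsified by at most $p|Z_\rho|$ examples of $Z_\rho$.* Query its variable. At most $p|Z_\rho|$ examples pay at this step. For each of the $|Z_\rho|$ examples, $\Phi$ drops by at least $p$, because a variable is used up.

2. *The default literal is falsified by more than $p|Z_\rho|$ examples of $Z_\rho$.* Then so is $\ell$, by the definition of the default literal. Query the variable of $\ell$. At most $|Z_\rho|$ examples pay at this step. For each example that falsifies $\ell$, $\Phi$ drops by at least $1/p$, because a term ceases to be alive.

In both cases, the total payment at the node is at most the total drop of $\Phi$, summed over the examples at that node. Now add this inequality over all internal nodes of the subtree rooted at $\rho$. For each example of $Z_\rho$, the drops telescope to at most $\Phi(\rho)\le2\sqrt{ns}$. ◀

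Since this bound holds at every node, Markov's inequality can be applied repeatedly.

▶ **Proposition 8.** *Let $c=\lceil4\sqrt{ns}\,\rceil$ and let $j\ge1$ be an integer. For every $s$-term DNF formula $f$, some $jc$-cheap tree differs from $f$ on at most $2^{-j}m$ examples of $Z$.*

**Proof.** Take $\tau$ from Proposition 7, and let $m_i$ be the number of examples that pay at least $ic$ in $\tau$. Thus $m_0=m$.

Group these $m_i$ examples by the first node on their route that has cost $ic$. Each group is the whole of $Z_\rho$ for its node $\rho$, so its members pay at most $c/2$ on average below $\rho$. By Markov's inequality, at most half of them pay a further $c$ or more. Hence $m_{i+1}\le m_i/2$, and so $m_j\le2^{-j}m$.

Cut each branch of $\tau$ at its first node of cost $jc$, if it has one, and make that node a leaf labelled 1. The resulting tree is $jc$-cheap, and it agrees with $f$ on every example that pays less than $jc$ in $\tau$. ◀

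**Proof of Theorem 1.** Set
$$K=\lceil4\sqrt{ns}\,\rceil\cdot\lceil\log_2(3/\epsilon)\rceil=O(\sqrt{ns}\,\log(1/\epsilon)).$$
Draw $m$ examples as in Proposition 6 and run Algorithm 1.

Let $f$ be an $s$-term DNF formula with $\mathrm{er}_D(f)=\mathrm{opt}$. Whatever the sample is, Proposition 8 provides a $K$-cheap tree that differs from $f$ on at most $\epsilon m/3$ examples. By Proposition 6, the output has error at most $\mathrm{opt}+\epsilon$ with probability at least $1-\delta$. Finally $N=n^{O(K)}$, so by Proposition 5 the running time is $\mathrm{poly}(n^K,1/\epsilon,\log(1/\delta))$. ◀

The proof of Proposition 7 uses only that the values of the terms determine $f$. So Theorem 1 holds, with the same proof, when opt is taken over all boolean functions of $s$ conjunctions.
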